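\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Half-Sampling Threshold for the Stability of Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best global Lipschitz constant of $\ell_p$-regularized least squares with $M$ measurements and $N$ unknowns. For $p\neq2$, it does not depend on the regularization parameter. For $p\in(1,2)$, it has a phase transition at half sampling, and the unstable side is the one with \emph{more} measurements. With Gaussian measurements and $M/N\to\delta$, the constant stays bounded if $\delta<1/2$ and equals $\binom NM^{1+o(1)}$ if $\delta>1/2$. For $p>2$, it equals $\binom NM^{1/2+o(1)}$ for every $\delta\in(0,1)$. Finite-difference regularizers pass from polynomial to exponential growth at the same ratio. The threshold extends beyond $\ell_p$: if $N\geq2M-1$, every differentiable, definable norm gives a globally Lipschitz reconstruction for almost every forward operator. For Schatten norms, this already fails at $N=2M-2$.
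\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{eports} of instabilities in learned image reconstruction~\cite{Antun} have made it important to know how stable the classical methods are. Many of these take the form
\begin{equation}\label{eq:prob}
S_\lambda(y)=\arg\min_{f\in\R^N}\Bigl\{\tfrac12\|y-Af\|^2+\lambda\|Lf\|_p^p\Bigr\}.
\end{equation}
Here, $A\in\R^{M\times N}$ is the forward operator, $L\in\R^{n\times N}$ is a transform such as the discrete gradient, $p\in(1,\infty)$, and $\lambda>0$. The choice $L=\mathrm{Id}$ is the synthesis formulation. Norms without a subscript are Euclidean or spectral.

Del Aguila Pla, Neumayer, and Unser~\cite{source} proposed to compare algorithms through the exponent and the constant of their continuity bounds. For the synthesis formulation, they proved local Lipschitz continuity when $p\in(1,2)$ and global $1/(p-1)$-H\"older continuity when $p>2$, and they left tightness open. Their constants diverge as $\lambda\to0$ and involve $A$ only through its norm. A comparison of methods needs the true constants, and hence lower bounds as well.

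In this paper, we study the smallest $K$ such that
\begin{equation}\label{eq:lip}
\|S_\lambda(y_1)-S_\lambda(y_2)\|\leq K\|y_1-y_2\|\qquad\text{for all }y_1,y_2\in\R^M.
\end{equation}
For $p\in(1,2)$, we find that its size is decided by the sampling ratio. If $N\leq2M-1$, we compute $K$ exactly for almost every $A$. It depends neither on $p$ nor on $\lambda$, and for Gaussian $A$ and the usual transforms it is exponentially large. At any fixed ratio below one half, it is at most polynomial, and it is bounded when $L=\mathrm{Id}$. We also determine the exponential rate for $p>2$ and show that the line $N=2M-1$ is a sharp threshold within a large class of norms.

\subsection{Related Work}

The finiteness of $K$ is essentially known in approximation theory, where best $\ell_p$ approximation in finite dimensions was shown to be Lipschitz continuous~\cite{HK,BFLX}. Our first upper bound, Lemma~\ref{lem:secant}, is of this kind and rests on the classical boundedness of weighted pseudoinverses~\cite{Stewart,BT}. The question here is which weights the nonlinear problem actually produces.

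Recent work on regularized least squares gives conditions for Lipschitz continuity around a given data point~\cite{BBH,CHNS,SHN} and treats learned ridge regularizers~\cite{NA}. The high-dimensional analysis of bridge regression~\cite{WMZ} concerns the risk for random signals and noise. To our knowledge, neither the growth of the best constant in \eqref{eq:lip} nor a transition at half sampling has been identified before.

The line $N=2M-1$ is familiar from real phase retrieval, where injectivity is equivalent to the complement property~\cite{BCE} and stability to a quantitative form of it~\cite{BCMN,BW}. We show that the same quantities control \eqref{eq:prob}. The exponential rate of the worst square submatrix of a Gaussian matrix is due to Shmalo~\cite{Shmalo}; see also~\cite{Hagg,WHY}. It is the case $j=1$ of Lemma~\ref{lem:rate}, for which we give a second-moment proof because we also need $j=2$. Our treatment of general norms uses the Minty parametrization and stratification, as in the genericity theory of~\cite{DIL}.

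\section{Variational Regularization and Its Lipschitz Constant}

Throughout, $2\leq M<N$, the matrix $A$ has rank $M$, and $L$ is injective. For finite differences, injectivity is obtained with zero boundary conditions. We set $q=p/(p-1)$ and
\[
V=\ran A^\T=(\ker A)^\perp .
\]
We write $\Pi_V$ for the orthogonal projection onto $V$, $B^+$ for the pseudoinverse of $B$, and $\kappa(B)=\|B\|\|B^+\|$. The matrix $A_T$ consists of the \emph{columns} of $A$ indexed by $T$, and $L_Z$ of the \emph{rows} of $L$ indexed by $Z$. The results that we quote are collected in the Appendix.

\subsection{The Role of the Regularization Parameter}

Let $S_0(y)$ be the minimizer of $\|Lf\|_p$ subject to $Af=y$. The map $S_0$ is homogeneous of degree one. We call $f$ \emph{minimal} if $f=S_0(Af)$. With $g_p(x)=\operatorname{sign}(x)|x|^{p-1}$ applied entrywise, this is equivalent to
\begin{equation}\label{eq:opt}
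L^\T g_p(Lf)\in V.
\end{equation}
We denote the Lipschitz constant of $S_0$ by $K_p(A,L)$, and by $K_p(A)$ when $L=\mathrm{Id}$.

\begin{proposition}[Independence of $\lambda$]\label{prop:lambda}
For $p\neq2$ and every $\lambda>0$, the best constant in \eqref{eq:lip} is $K_p(A,L)$.
\end{proposition}
\begin{proof}
We have $S_\lambda=S_0\circ\operatorname{prox}_\phi$ for the convex function $\phi(z)=\lambda\|LS_0(z)\|_p^p$. Since proximal maps are nonexpansive, the constant is at most $K_p(A,L)$. Conversely, the maps $y\mapsto t^{-1}S_\lambda(ty)=S_{\lambda t^{p-2}}(y)$ all have the same Lipschitz constant, and they converge pointwise to $S_0$ as $t^{p-2}\to0$.
\end{proof}

The proof remains valid if $\|Lf\|_p$ is replaced by any norm for which $S_0$ is single-valued. For Tikhonov regularization, $S_0=A^+$ and $K_2(A)=\|A^+\|$.

\subsection{Condition Numbers}

A \emph{flat} of $L$ is a subspace $E=\ker L_Z$. For the discrete gradient, a flat consists of the images that are constant on each region of a given partition. We define
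\[
\chi(A,L)=\max\bigl\{\|(A|_E)^{-1}\|:\ E\text{ is an $M$-dimensional flat on which $A$ is injective}\bigr\}.
\]
The matrix $A$ has \emph{full spark} if any $M$ of its columns are independent. In that case, we let
\[
\chi_s(A)=\max_{|T|=s}\|A_T^+\|,\qquad
\sigma(A)=\min_{T}\max\{\ell(T),\ell(T^c)\},\quad\text{where }\ell(T)=\min_{\|a\|=1}\|A_T^\T a\|.
\]
Thus, $\chi(A,\mathrm{Id})=\chi_M(A)$. For $N\geq2M-1$, the number $\sigma(A)$ is the constant of the strong complement property~\cite{BCMN}, and $\sigma(A)\geq1/\chi_{\lceil N/2\rceil}(A)$. The number $1/\chi_{N-M+1}(A)$ is the stability parameter $\omega$ of Balan and Wang~\cite{BW}.

\section{Stability of Solutions}\label{sec:results}

We state and discuss the results here and prove them in Section~\ref{sec:proofs}. The probabilistic statements use the following assumptions.
\begin{enumerate}[({A}1)]
\item The entries of $A$ are independent centered Gaussians of variance $1/N$.
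\item The exponent $p$ is fixed, $N\to\infty$, and $M/N\to\delta\in(0,1)$.
\end{enumerate}
``With high probability'' means with probability tending to one. We write $H(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$, so that $\binom NM=\mathrm e^{NH(\delta)+o(N)}$.

\begin{table}[h]
\centering
\caption{The constant $K_p(A)$ for Gaussian measurements.}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{r|cc}
\hline\hline
 & $\delta<1/2$ & $\delta>1/2$\\ \hline
$p\in(1,2)$ & bounded & $\mathrm e^{NH(\delta)+o(N)}$\\
$p=2$ & bounded & bounded\\
$p\in(2,\infty)$ & $\mathrm e^{NH(\delta)/2+o(N)}$ & $\mathrm e^{NH(\delta)/2+o(N)}$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{The Phase Transition for Gaussian Measurements}

\begin{theorem}[Phase Diagram of $\ell_p$ Regularization]\label{th:gauss}
Assume (A1) and (A2).
\begin{enumerate}[(i)]
\item If $p\in(1,2)$ and $\delta<1/2$, then $K_p(A)\leq C(p,\delta)$ with high probability.
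\item If $p\in(1,2)$ and $N\leq2M-1$, then $N^{-1}\log K_p(A)\to H(\delta)$ in probability.
\item If $p>2$, then $N^{-1}\log K_p(A)\to H(\delta)/2$ in probability.
\end{enumerate}
\end{theorem}

The transition is abrupt. For $p\in(1,2)$, the constant is $2^{N+o(N)}$ at $N=2M-1$, while the proof of (i) shows that it is $\mathrm e^{o(N)}$ as soon as $N-2M\to\infty$. Measuring the error in $\ell_p$, as in~\cite{source}, changes the constant by a factor of at most $\sqrt N$ and leaves the rates unchanged.

The mechanism is as follows. For $p<2$, the penalty has infinite curvature at zero, so a vanishing entry does not respond to first order if the other entries can fit the data. By \eqref{eq:opt}, any $M-1$ entries can be made to vanish. This leaves $N-M+1$ entries to absorb a change in $M$ measurements. Below half sampling, they form a redundant system. Above it, suitable data force the method to invert any prescribed square submatrix of $A$.

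For $p<2$, the full exponential constant is approached only for very large data or very small $\lambda$. The transition is nevertheless present for bounded images and fixed $\lambda$.

\begin{theorem}[Bounded Images]\label{th:bounded}
Let $L=\mathrm{Id}$, $p\in(1,2)$, and $\lambda\in(0,1]$. Let $K_{p,\lambda}$ be the Lipschitz constant of $S_\lambda$ on $\{y:\|S_\lambda(y)\|_\infty\leq1\}$. For every $A$, we have $K_{p,\lambda}\leq(4p(p-1)\lambda)^{-1/2}$. Under (A1) and (A2) with $\delta>1/2$, for each fixed $\lambda$ and with high probability,
\[
K_{p,\lambda}\geq c(p,\delta)\,\lambda^{-1/2},\qquad\text{where }c(p,\delta)>0.
\]
\end{theorem}

Above half sampling, the method is therefore only as stable as the convexity of the penalty forces it to be. Below half sampling, $K_{p,\lambda}\leq C(p,\delta)$ for all $\lambda$.

\subsection{Fixed Forward Operators}

Theorem~\ref{th:gauss} follows from deterministic estimates.

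\begin{theorem}[Lipschitz Constant of the Synthesis Formulation]\label{th:det}
Let $A$ have full spark.
\begin{enumerate}[(i)]
\item If $p\in(1,2)$ and $N\leq2M-1$, then $K_p(A)=\chi_M(A)$.
\item If $p\in(1,2)$ and $N\geq2M-1$, then, for every $1\leq k\leq M$,
\[
\chi_{N-M+1}(A)\leq K_p(A)\leq3\sqrt q\,\chi_k(A)\left(\frac{8N\|A\|^2}{k\,\sigma(A)^2}\right)^{q/4}.
\]
\item If $p>2$, then $\chi_{M-1}(A)\leq K_p(A)\leq6(p-1)N^{7/2}\kappa(A)\,\chi_{M-1}(A)$.
\end{enumerate}
\end{theorem}

By (i), moving $p$ towards $2$ does not improve the global constant at all. By (ii), stable phase retrieval by the columns of $A$, together with a lower restricted-isometry bound of order proportional to $N$, implies a dimension-free bound.

\subsection{The Analysis Formulation}

\begin{theorem}[Threshold for General Transforms]\label{th:analysis}
Let $p\in(1,2)$ and let $L\in\R^{n\times N}$ be any injective matrix.
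\begin{enumerate}[(i)]
\item If $N\leq2M-1$, then $K_p(A,L)=\chi(A,L)$ for almost every $A$.
\item If $N\geq2M-1$ and (A1) holds, then, with probability at least $1-2\mathrm e^{-N}$,
\[
K_p(A,L)\leq\|A^+\|\,\bigl(2n\kappa(L)\bigr)^{C_pN/(N-2M+2)},
\]
where $C_p$ depends only on $p$.
\item If (A1) and (A2) hold with $\delta>1/2$, and $L$ has $\lfloor N/2\rfloor$ mutually orthogonal nonzero rows, then $K_p(A,L)\geq\mathrm e^{NH(2\delta-1)/2-o(N)}$ with high probability.
\end{enumerate}
\end{theorem}

For the discrete gradient on a rectangular grid of any fixed dimension, $n$ and $\kappa(L)$ are polynomial in $N$, and differences over disjoint pairs of neighbors supply the orthogonal rows. The constant is thus at most polynomial for $\delta<1/2$ and at least exponential for $\delta>1/2$. The same holds for any union of polynomially many orthonormal bases, such as the shifts of a wavelet basis.

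\subsection{General Norms}

A norm is \emph{definable} if its graph belongs to an o-minimal structure on the real field~\cite{vdDM}. This includes all semialgebraic norms, and all norms built from linear maps, singular values, and real powers. The $\ell_p$ versions of isotropic total variation and of Hessian--Schatten regularization are examples.

\begin{theorem}[Universality of the Threshold]\label{th:universal}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\|\cdot\|_\X$ be a definable norm on $\R^N$ that is differentiable away from the origin. If $N\geq2M-1$, then, for almost every $A$, the minimizer of $\|f\|_\X$ subject to $Af=y$ is unique for all $y$ and is a globally Lipschitz function of $y$.
\item Let $\|\cdot\|_\X$ be the Schatten $p$-norm on $2k\times2k$ matrices, with $p\in(1,2)$ and $N=4k^2$. If $N/2<M\leq3N/4$, then this function is not Lipschitz for any $A$ in a nonempty open set.
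\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:lambda}, both conclusions carry over to the penalty $\lambda\|f\|_\X^p$. Part (ii) includes $N=2M-2$, so the condition in (i) cannot be relaxed by a single measurement.

\section{Mathematical Formalization}\label{sec:proofs}

\subsection{Secants and Derivatives of the Solution Map}

\begin{lemma}[Slopes of $g_r$]\label{lem:slope}
For $x\neq x'$, let $d=(g_r(x)-g_r(x'))/(x-x')$ and $m=\max\{|x|,|x'|\}$. Then,
\[
(r-1)m^{r-2}\leq d\leq2|x|^{r-2}\quad\text{if }1<r<2,\qquad
\tfrac12|x|^{r-2}\leq d\leq(r-1)m^{r-2}\quad\text{if }r>2 .
\]
\end{lemma}
\begin{proof}
The bounds with $m$ follow by integrating $g_r'$. The others are trivial for $x=0$, and otherwise we may scale to $x=1$. If $x'\geq0$, then $d\leq1$ for $r<2$ and $d\geq1$ for $r>2$. If $x'<0$, then $d=(1+|x'|^{r-1})/(1+|x'|)$, which is at most $2$ for $r<2$ and at least $1/2$ for $r>2$.
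\end{proof}

Let $f_1,f_2$ be minimal and set $h=f_1-f_2$. Let $D$ be the positive diagonal matrix whose entry $D_i$ is the slope of $g_p$ between $(Lf_1)_i$ and $(Lf_2)_i$, with $D_i=1$ if these coincide. By \eqref{eq:opt},
\begin{equation}\label{eq:secant}
L^\T DLh\in V.
\end{equation}

\begin{lemma}[Upper Bound by Flats]\label{lem:secant}
For every $p\in(1,\infty)$, we have $K_p(A,L)\leq\chi(A,L)$.
\end{lemma}
\begin{proof}
Let the columns of $Q$ be a basis of $\ker A$. By \eqref{eq:secant}, $x=0$ is the $D$-weighted least-squares solution of $LQx=-Lh$. By \eqref{eq:jacobi}, it is a convex combination of the solutions $x_Z$ of the nonsingular square subsystems. Hence, $h$ is a convex combination of the vectors $h_Z=h+Qx_Z$. Each $h_Z$ satisfies $Ah_Z=Ah$ and lies in $\ker L_Z$, which is an $M$-dimensional flat complementary to $\ker A$.
\end{proof}

For $L=\mathrm{Id}$ and $p<2$, there is also a derivative formula. The function $F=\|\cdot\|_q^q/q$ is $C^2$. For $\lambda\geq0$ and $u=A^\T a$, the optimality condition shows that $\nabla F(u)=S_\lambda(y)$ with $y=A\nabla F(u)+\lambda pa$. With $W=\nabla^2F(u)$, the inverse-function theorem gives
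\begin{equation}\label{eq:der}
S_\lambda'(y)=WA^\T(AWA^\T+\lambda p\,\mathrm{Id})^{-1}
\end{equation}
whenever the inverse exists. The same argument applies to Schatten norms.

\subsection{Proof of Theorem~\ref{th:det}}

\subsubsection{Lower Bounds for $p<2$}
Let $|T|=\max\{M,N-M+1\}$, so that $|T^c|\leq M-1$. By full spark, some vector $a$ is orthogonal to the columns in $T^c$ and to no other column. For $u=A^\T a$, the matrix $W=(q-1)\operatorname{diag}(|u_i|^{q-2})$ is positive exactly on $T$, so $AWA^\T$ is invertible. By \eqref{eq:der}, $S_0'(y)$ is a right inverse of $A$ with range in $\R^T$. Its norm is at least $\|A_T^+\|$. This proves the lower bound in (ii) and, with Lemma~\ref{lem:secant}, part (i).

\subsubsection{Upper Bound for $p<2$}
By scaling, assume that $\|A\|=1$, and write $\sigma=\sigma(A)$. Let $f_1\neq f_2$ be minimal, with $u^{(l)}=g_p(f_l)=A^\T a_l$. By homogeneity, we may assume that $\|a_2\|\leq\|a_1\|=\sqrt N$. Set $b=a_1-a_2$ and $m_i=\max_l|u^{(l)}_i|$. Since $f_l=g_q(u^{(l)})$, Lemma~\ref{lem:slope} gives $h=WA^\T b$ for a diagonal matrix $W$ with
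\[
\tfrac12|u_i^{(1)}|^{q-2}\leq W_i\leq(q-1)m_i^{q-2}.
\]
Let $T=\{i:|u_i^{(1)}|\geq\sigma/2\}$. The vector $a_1$ shows that $\ell(T^c)\leq\sigma/2$, so $\ell(T)\geq\sigma$. Therefore, $AWA^\T\succeq2^{1-q}\sigma^q\,\mathrm{Id}$ and
\[
\sum_iW_i(A^\T b)_i^2=\langle Ah,(AWA^\T)^{-1}Ah\rangle\leq2^{q-1}\sigma^{-q}\|Ah\|^2 .
\]
Let $I$ index the $k$ largest $m_i$. Since $\sum_im_i^2\leq2N$, we have $m_i^2\leq2N/k$ outside $I$. It follows that
\[
\|h_{I^c}\|\leq\Theta\|Ah\|,\qquad\Theta=\sqrt q\,\bigl(8N/(k\sigma^2)\bigr)^{q/4}.
\]
Finally, $\|h_I\|\leq\chi_k(A)(\|Ah\|+\|h_{I^c}\|)$. As $\Theta\geq1$ and $\chi_k(A)\geq1$, this yields $\|h\|\leq3\chi_k(A)\Theta\|Ah\|$.

\subsubsection{Lower Bound for $p>2$}
Let $|T|=M-1$. Some $u\in V$ vanishes exactly on $T$, and $f=g_q(u)$ is minimal. For $x\in\R^T$, the vectors $h_t=(S_0(Af+tAx)-f)/t$ are bounded by Lemma~\ref{lem:secant}. Let $h$ be a limit point as $t\downarrow0$. Then $h-x\in\ker A$. Since $g_p$ is $C^1$, \eqref{eq:opt} gives $(|f_i|^{p-2}h_i)_i\in V$. These two vectors are orthogonal, so $\sum_{i\notin T}|f_i|^{p-2}h_i^2=0$. Hence $h\in\R^T$, and so $h=x$. This proves that $\|x\|\leq K_p(A)\|Ax\|$ on $\R^T$.

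\subsubsection{Upper Bound for $p>2$}
Normalize two distinct minimal vectors by $\|f_2\|_\infty\leq\|f_1\|_\infty=1$, and let $u=g_p(f_1)\in V$. By Lemma~\ref{lem:slope}, the weights in \eqref{eq:secant} satisfy $|u_i|/2\leq D_i\leq p-1$. With $b=Ah$, the transpose of \eqref{eq:jacobi} gives
\[
h=D^{-1}A^\T(AD^{-1}A^\T)^{-1}b=\sum_{|I|=M}\pi_I\,A_I^{-1}b,\qquad\pi_I\propto\frac{(\det A_I)^2}{\prod_{i\in I}D_i},
\]
where $A_I^{-1}b$ is extended by zero and the $\pi_I$ sum to one.

Fix $I$ and let $B=A_I^{-1}A$, with rows indexed by $I$. We have $u=B^\T u_I$ and $\|u\|_\infty=1$. So there is $i\in I$ for which $c_I:=\max_j|B_{ij}|\geq1$ satisfies $|u_i|c_I\geq1/M$. Let $j$ attain this maximum and set $I'=(I\setminus\{i\})\cup\{j\}$. By Cramer's rule,
\[
\frac{\pi_{I'}}{\pi_I}=c_I^2\,\frac{D_i}{D_j}\geq\frac{c_I}{2(p-1)M}.
\]
Each $I'$ arises from at most $MN$ sets $I$. Thus,
\begin{equation}\label{eq:exchange}
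\sum_I\pi_Ic_I\leq2(p-1)M^2N.
\end{equation}
The vector $x=A_I^{-1}b=BA^+b$ satisfies $|x_i|\leq\sqrt Nc_I\|A^+\|\|b\|$ and $\|x_{I\setminus\{i\}}\|\leq\chi_{M-1}(A)(\|b\|+\|A\||x_i|)$. Since $\chi_{M-1}(A)\|A\|\geq1$, we obtain
\[
\|x\|\leq3\sqrt N\,\kappa(A)\,c_I\,\chi_{M-1}(A)\|b\|.
\]
Averaging over $I$ with \eqref{eq:exchange} completes the proof. \hfill$\square$

\subsection{Gaussian Submatrices and Proofs of Theorems~\ref{th:gauss} and~\ref{th:bounded}}

Under (A1), for $s\geq2$, a union bound in \eqref{eq:hmt} shows that
\begin{equation}\label{eq:union}
\chi_s(A)\leq\frac{\mathrm eN}{j}\left(N\binom Ns\right)^{1/j},\qquad j=|s-M|+1,
\end{equation}
with probability at least $1-1/N$.

\begin{lemma}[Worst Submatrices]\label{lem:rate}
Under (A1) and (A2), $N^{-1}\log\chi_{M+1-j}(A)\to H(\delta)/j$ in probability for $j\in\{1,2\}$.
\end{lemma}
\begin{proof}
The upper bound is \eqref{eq:union}. For the lower bound, we rescale the entries to unit variance, which does not affect the rate. Set $s=M+1-j$, and split $A$ into its first $s-1$ rows $A'$ and its last $j$ rows $\Gamma$. For $|T|=s$, let $h_T$ be a unit vector in $\R^T\cap\ker A'$. Up to sign, it is uniform on the sphere of $\R^T$, and $\|A_T^+\|\geq1/\|\Gamma h_T\|$.

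Take a maximal family $\mathcal F$ of such sets with $|T\setminus T'|\geq5$ for $T\neq T'$. Then $|\mathcal F|\geq N^{-8}\binom Ns$. Define $\varepsilon^j=N/|\mathcal F|$, and let $X$ count the $T\in\mathcal F$ with $\|\Gamma h_T\|\leq\varepsilon$. Each of these events has the same probability $\beta\asymp\varepsilon^j$, so $\mathbb EX\to\infty$. Bounding the Gaussian density conditionally on $A'$, we see that two distinct events occur together with probability at most
\[
(1+o(1))\,\beta^2\,\mathbb EY,\qquad Y=(1-\rho^2)^{-1},\quad\rho=\langle h_T,h_{T'}\rangle .
\]
Let $t=|T\setminus T'|$ and $I=T\cap T'$. The quantity $1-\rho^2$ is at least the squared norm of $h_T$ on $T\setminus T'$, which has the $\mathrm{Beta}(t/2,(s-t)/2)$ law. Hence,
\begin{equation}\label{eq:beta}
\mathbb EY^2\leq\frac{(s-2)(s-4)}{(t-2)(t-4)}.
\end{equation}
For a small fixed $\alpha>0$, the pairs with $t\leq\alpha N$ form an exponentially small fraction of $\mathcal F^2$. By \eqref{eq:beta}, they contribute $o((\mathbb EX)^2)$ to $\mathbb EX^2$.

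For $t>\alpha N$, we claim that $\rho\to0$ in probability, uniformly over the pairs. If $|I|\leq\sqrt N$, then $\mathbb E\rho^2\leq|I|/s\to0$. Otherwise, condition on $A'_{T'}$. The vector $A_I'(h_T)_I$ spans the intersection of $\ran A_I'$ with the independent, uniformly distributed subspace $\ran A'_{T\setminus I}$. Its direction $\theta$ is therefore uniform in $\ran A_I'$, and $(h_T)_I=\mu(A_I')^+\theta$ with $|\mu|\leq\|A_I'\|$. So the conditional mean of $\rho^2$ is at most $\kappa(A_I')^2/|I|$. Since $A_I'$ has size $(s-1)\times(s-t)$, its condition number is bounded with high probability. This proves the claim.

For these pairs, \eqref{eq:beta} gives uniform integrability, so $\mathbb EY\to1$ uniformly. Therefore, $\mathbb EX^2\leq(1+o(1))(\mathbb EX)^2$, and $X>0$ with high probability. On that event, $\chi_s(A)\geq1/\varepsilon=\mathrm e^{NH(\delta)/j+o(N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
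Almost surely, $A$ has full spark. With high probability, $\|A\|$ and $\kappa(A)$ are bounded. Parts (ii) and (iii) then follow from Theorem~\ref{th:det} and Lemma~\ref{lem:rate}. For (i), use Theorem~\ref{th:det}(ii) with $k=\lfloor M/2\rfloor$ and $\sigma(A)\geq1/\chi_{\lceil N/2\rceil}(A)$. Both for $s=k$ and for $s=\lceil N/2\rceil$, the index $j$ in \eqref{eq:union} is proportional to $N$, so $\chi_s(A)$ is bounded. If we only assume that $N-2M\to\infty$, then still $j\to\infty$, and the bound is $\mathrm e^{o(N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
Let $h$ be the difference of two solutions bounded by one, and let $b$ be the difference of their data. The optimality conditions and Lemma~\ref{lem:slope} give
\[
\lambda p(p-1)\|h\|^2\leq\langle b-Ah,Ah\rangle\leq\|b\|^2/4 .
\]

For the lower bound, let $T=\{1,\dots,M\}$. The subspace $U=V\cap\R^T$ is uniformly distributed in $\R^T$ and has dimension $2M-N$, which is proportional to $M$. We first find a vector of $U$ with comparable entries, using a Kashin-type correction as in~\cite{LV}.

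Choose $u^0$ uniformly in $U$ with $\|u^0\|=\sqrt M$. It is uniform on a sphere of $\R^T$. Obtain $u^1$ by clipping the moduli of its entries to $[2c,1/c]$. For a standard Gaussian $\zeta$, we have, in probability,
\[
M^{-1}\|u^1-u^0\|^2\to\mathbb E\bigl[(2c-|\zeta|)_+^2+(|\zeta|-1/c)_+^2\bigr]=O(c^3).
\]
By \eqref{eq:kashin}, there is $u\in U$ with $\|u-u^1\|_\infty\leq C(\delta)c^{3/2}$, which is at most $c$ for a small $c=c(\delta)$. After rescaling, $c'(\delta)\leq|u_i|\leq1/2$ on $T$.

We apply \eqref{eq:der} at this $u$. The corresponding $y$ is an interior point of the set under consideration. The weights vanish outside $T$ and are comparable to one on $T$. The singular values $s_i$ of $A_TW_T^{1/2}$ are thus comparable to those of $A_T$, and
\[
\|S_\lambda'(y)\|\geq\min_{i\in T}W_i^{1/2}\cdot\max_i\frac{s_i}{s_i^2+\lambda p}.
\]
By the quarter-circle law, $A_T$ has a singular value in $[\sqrt\lambda/2,\sqrt\lambda]$ with high probability. The claim follows.
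\end{proof}

\subsection{Proof of Theorem~\ref{th:analysis}}

We abbreviate $u(f)=L^\T g_p(Lf)$ and note that $\langle u(f),f\rangle=\|Lf\|_p^p$.

\subsubsection{The Exact Constant}
Let $E$ be an $M$-dimensional flat, and let $Z$ index all rows of $L$ that vanish on $E$. We first show that, for almost every $A$, there is a minimal $f\in E$ with $(Lf)_i\neq0$ for all $i\notin Z$.

Since $N-M+1\leq M$, we can fix a subspace $E'\subseteq E$ of dimension $N-M+1$ on which no row outside $Z$ vanishes identically. The map $f\mapsto\Pi_{V^\perp}u(f)$ is odd and continuous from the unit sphere of $E'$ to a space of dimension $N-M$. By the Borsuk--Ulam theorem, it has a zero, which is minimal by \eqref{eq:opt}.

Now consider the unit vectors of $E'$ with $(Lf)_i=0$ for some $i\notin Z$. The sign pattern of $Lf$ splits them into finitely many manifolds of dimension at most $N-M-1$, on each of which $u$ is smooth and nonzero. The subspaces $V$ that contain a given nonzero vector have codimension $N-M$ in the Grassmannian. So, for almost every $V$, none of these vectors is minimal, and the zero found above has the required property.

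Take this $f$, and suppose that $A$ is injective on $E$. For $x\in E$, the vectors $h_t=(S_0(Af+tAx)-f)/t$ are bounded and $h_t-x\in\ker A$. By \eqref{eq:opt}, as $t\downarrow0$,
\[
0=\langle g_p(Lf+tLh_t)-g_p(Lf),\,L(h_t-x)\rangle=t^{p-1}\|L_Zh_t\|_p^p+O(t).
\]
Since $p<2$, we get $L_Zh_t\to0$, and thus $h_t\to x$. Hence, $K_p(A,L)\geq\|(A|_E)^{-1}\|$. There are finitely many flats, so (i) follows from Lemma~\ref{lem:secant}.

\subsubsection{The Polynomial Bound}
Submatrices of $L$ can be arbitrarily ill-conditioned. The next lemma allows us to ignore this.

\begin{lemma}[Approximation by a Flat]\label{lem:flat}
Let $G=L^\T DL$ with $D$ positive and diagonal, write $\|x\|_G^2=\langle x,Gx\rangle$, and let $t>0$. There is a flat $E$ such that, for all $f,v\in\R^N$,
\[
\dist(f,E)\leq2nt\|f\|_G,\qquad\dist(v,E^\perp)\leq2nt^{-1}\|v\|_{G^{-1}}.
\]
\end{lemma}
\begin{proof}
Stack $\mathrm{Id}_N$ and $tD^{1/2}L$ into a matrix $B$, and choose $N$ rows $B_0$ with largest absolute determinant. By Cramer's rule, the entries of $BB_0^{-1}$ have modulus at most one, so $\|Bx\|\leq2n\|B_0x\|$. Let $I$ and $Z$ index the rows chosen from the two blocks, and set $E=\ker L_Z$.

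Given $f$, solve $x_I=0$ and $L_Zx=L_Zf$. Then $f-x\in E$ and $\|x\|\leq2n\|B_0x\|\leq2nt\|f\|_G$. Next, every $x\in E$ satisfies $t\|x\|_G\leq2n\|x_I\|$. Thus, $\langle v,x\rangle\leq2nt^{-1}\|v\|_{G^{-1}}\|x\|$, which is the second bound.
\end{proof}

Scale $L$ so that $\|L\|=1$, and set $\Lambda=2n\kappa(L)$. Define
\[
\tau=\Lambda^{-C_0N/(N-2M+2)}\leq\Lambda^{-C_0},\qquad\varepsilon=\tau^{2/(p-1)}.
\]
Below, $C$ denotes constants that depend only on $p$, and $C_0$ is chosen large compared with all of them. Call $V$ \emph{bad} if two distinct minimal vectors have a difference $h$ with $\|\Pi_Vh\|\leq\varepsilon\|h\|$. If $V$ is not bad, then $K_p(A,L)\leq\|A^+\|/\varepsilon$, as required.

\emph{Step 1: A bad subspace contains a degenerate pair.} Normalize $\|Lf_2\|_\infty\leq\|Lf_1\|_\infty=1$, and write $f=f_1$ and $u=u(f)\in V$. Then $\|f\|\leq\kappa(L)\sqrt n$, $\|u\|\leq\sqrt n$, and $\langle u,f\rangle\geq1$. For $G=L^\T DL$ from \eqref{eq:secant}, Lemma~\ref{lem:slope} gives
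\[
G\succeq(p-1)\kappa(L)^{-2}\,\mathrm{Id},\qquad\|f\|_G^2\leq2n .
\]
The unit vector $v=Gh/\|Gh\|$ lies in $V$, so $\|h\|_G^2\leq\varepsilon\|h\|\|Gh\|$. Consequently,
\[
\|v\|_{G^{-1}}=\frac{\|h\|_G}{\|Gh\|}\leq\frac{\varepsilon\|h\|}{\|h\|_G}\leq\Lambda^C\varepsilon .
\]
In particular, $|\langle v,f\rangle|\leq\Lambda^C\varepsilon$. Pairing $u-\langle u,v\rangle v$ with $f$ shows that its norm is at least $\Lambda^{-C}$. Hence, the smallest singular value of the $N\times2$ matrix $[u\ v]$ is at least $\Lambda^{-C}$.

Apply Lemma~\ref{lem:flat} with $t=\sqrt\varepsilon$, then project and renormalize. This gives a flat $E$, a vector $f'\in E$ with $\|Lf'\|_\infty=1$, and a unit vector $v'\in E^\perp$, within $\Lambda^C\sqrt\varepsilon$ of $f$ and $v$, respectively. Because $g_p$ is $(p-1)$-H\"older continuous,
\[
\|u-u(f')\|+\|v-v'\|\leq\Lambda^C\tau .
\]

\emph{Step 2: There are few degenerate pairs.} There are at most $(n+1)^N$ flats. Fix one, of dimension $k\in\{1,\dots,N-1\}$. Divide $[-1,1]$ into at most $3/\tau$ intervals on which $g_p$ varies by at most $\tau$. The admissible $f'$ lie in at most $2n$ affine spaces of dimension $k-1$. In each of these, the intervals that contain the entries of $Lf'$ are determined by at most $3n/\tau$ half-spaces, which create at most $(4n/\tau)^{k-1}$ cells. On each cell, $u(f')$ varies by at most $\sqrt n\,\tau$. Moreover, the unit sphere of $E^\perp$ has a $\tau$-net of size at most $2N(3/\tau)^{N-k-1}$.

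The two exponents add up to $N-2$ for every $k$. We obtain a deterministic list of at most $\Lambda^{CN}\tau^{2-N}$ pairs $(u_0,v_0)$ such that every bad $V$ passes within $\Lambda^C\tau$ of both members of some pair. By Step 1, we may keep only the pairs for which $[u_0\ v_0]$ has smallest singular value at least $\Lambda^{-C}$.

\emph{Step 3: A random subspace avoids them.} The subspace $V$ has the law of $\ker\Gamma$, where $\Gamma$ is a standard Gaussian $(N-M)\times N$ matrix. We have $\|\Gamma\|\leq4\sqrt N$ outside an event of probability $\mathrm e^{-N}$. If this holds and $V$ is bad, then all entries of $\Gamma[u_0\ v_0]$ are at most $\Lambda^C\tau$ in modulus for some listed pair. The rows of this matrix are independent, with densities bounded by $\Lambda^C$. The union bound is therefore
\[
\Lambda^{CN}\tau^{2-N}\,\tau^{2(N-M)}=\Lambda^{CN}\tau^{N-2M+2}=\Lambda^{(C-C_0)N}\leq\mathrm e^{-N}.
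\]
This proves (ii).

\subsubsection{The Exponential Bound}
Let $m=\lfloor N/2\rfloor$. By rotation invariance, we may take the orthogonal rows to be multiples of the first $m$ coordinate vectors. For each $T\subseteq\{1,\dots,m\}$ of size $M'=M-N+m$, the coordinate subspace $E$ indexed by $T\cup\{m+1,\dots,N\}$ is an $M$-dimensional flat. Project the first $m$ columns of $A$ onto the orthogonal complement of the other columns. This gives a Gaussian $M'\times m$ matrix $\tilde A$, and $\tilde A_T^{-1}$ is a block of $(A|_E)^{-1}$ in orthonormal bases. Hence, $\chi(A,L)\geq\chi_{M'}(\tilde A)$. Since $M'/m\to2\delta-1$, part (iii) follows from (i) and Lemma~\ref{lem:rate}. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:universal}}

\subsubsection{Stability for $N\geq2M-1$}
The convex function $R=\frac12\|\cdot\|_\X^2$ is $C^1$. In this subsection, set
\[
f(x)=\operatorname{prox}_R(x),\qquad u(x)=x-f(x)=\nabla R(f(x)).
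\]
Both maps are definable, homogeneous, nonexpansive gradients of convex functions, and $f$ is bijective. The vector $f(x)$ is minimal if and only if $u(x)\in V$. Every $J$ in the Clarke Jacobian $\partial u(x)$ is symmetric with $0\preceq J\preceq\mathrm{Id}$, and $Jx=u(x)$ by homogeneity.

By the stratification result in the Appendix, $\R^N\setminus\{0\}$ splits into finitely many definable $C^N$ manifolds $\Sigma$ on which $u$ is $C^N$ and $f$ has constant rank. At $x\in\Sigma$, every $J\in\partial u(x)$ agrees with the derivative of $u|_\Sigma$ on the tangent space $T_x\Sigma$. Since $f$ is injective, $f|_\Sigma$ is an immersion. We claim that, for almost every $A$,
\begin{equation}\label{eq:nondeg}
\ker J\cap V^\perp=\{0\}\quad\text{and}\quad\ker(\mathrm{Id}-J)\cap V=\{0\}
\end{equation}
whenever $x\neq0$, $u(x)\in V$, and $J\in\partial u(x)$.

For the first condition, note that $u(x)\neq0$, and that $(x,a,A)\mapsto u(x)-A^\T a$ is a submersion for $x\in\Sigma$ and $a\neq0$. By parametric transversality, zero is a regular value in $(x,a)$ for almost every $A$. Then $\ran J+V=\R^N$, and the symmetry of $J$ gives the condition.

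For the second condition, consider the definable set
\[
\mathcal D=\{(u(x),v):\ x\neq0,\ v\neq0,\ Jv=v\text{ for some }J\in\partial u(x)\}.
\]
For $x\in\Sigma$, such a $v$ is orthogonal to $(\mathrm{Id}-J)T_x\Sigma$. This space does not depend on $J$ and has dimension $\dim\Sigma$. Thus, $\dim\mathcal D\leq N$. The set is invariant under separate positive scalings of its two components, so its pairs of unit vectors form a set of dimension at most $N-2$. Each pair is linearly independent, because
\[
\langle v,f(x)\rangle=\langle v,(\mathrm{Id}-J)x\rangle=0,\qquad\langle u(x),f(x)\rangle=\|f(x)\|_\X^2>0.
\]
The subspaces $V$ that contain a given independent pair have codimension $2(N-M)>N-2$. Almost every $V$ therefore contains no pair of $\mathcal D$, which proves \eqref{eq:nondeg}.

Now let $\Psi(x)=\Pi_Vf(x)+\Pi_{V^\perp}u(x)$. Its Clarke Jacobian consists of the matrices $\Pi_V(\mathrm{Id}-J)+\Pi_{V^\perp}J$. Suppose that one of them annihilates $w$ at a point $x\neq0$ with $u(x)\in V$. Then $Jw\in V$ and $(\mathrm{Id}-J)w\in V^\perp$. These vectors are orthogonal and $J(\mathrm{Id}-J)\succeq0$, so $J(\mathrm{Id}-J)w=0$. By \eqref{eq:nondeg}, both vectors vanish, and hence $w=0$. By Clarke's theorem, $\Psi$ has a Lipschitz local inverse at $x$.

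For $b\in V$, the equation $\Psi(x)=b$ says that $f(x)$ is a minimizer for the data $Ab$. The convex set of minimizers thus has an isolated point and is a singleton. It depends on the data in a locally Lipschitz way away from zero. Homogeneity and compactness of the sphere give a global bound.

\subsubsection{Failure for Schatten Norms}
The Hessian of the $q$th power of the Schatten $q$-norm at $u$ has kernel $\mathcal N(u)=\{v:u^\T v=0,\ uv^\T=0\}$. If $u\in V$ and $\mathcal N(u)\cap V=\{0\}$, then \eqref{eq:der} gives a derivative of $S_0$ that is a right inverse of $A$ with range in $\mathcal N(u)^\perp$.

It suffices to find such points $u_t$, together with $v_t\in\mathcal N(u_t)$ that converge to a nonzero $v_*=A^\T b\in V$. Indeed, the corresponding derivatives $J_t$ then satisfy
\[
\|b\|^2=\langle v_*,J_tb\rangle=\langle v_*-v_t,J_tb\rangle,
\]
so that $\|J_t\|\to\infty$.

For $k\times k$ matrices $X,Y,B,C$ and the $k\times k$ identity $I$, define
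\[
u(X,B,C)=\begin{pmatrix}X&XB\\CX&CXB\end{pmatrix},\qquad
v(Y,B,C)=\begin{pmatrix}C^\T YB^\T&-C^\T Y\\-YB^\T&Y\end{pmatrix}.
\]
For invertible $X$, the space $\mathcal N(u(X,B,C))$ consists of all $v(Y,B,C)$. Choose a space $U\ni I$ of $k\times k$ matrices of dimension $N-M-k^2+1\in\{1,\dots,k^2\}$. With ${}^\circ$ denoting the traceless part, set
\[
Q_0z=\bigl((z_{11}+z_{22})^\circ,\ \Pi_Uz_{12}\bigr).
\]
This map is onto a space of dimension $N-M$. The kernels $V$ of the maps $Q$ near $Q_0$ fill an open subset of the Grassmannian. We show that all of them admit the required curve.

At $(X,Y,B,C)=(I,I,0,0)$, both $Q_0u$ and $Q_0v$ vanish, and their derivatives are
\begin{equation}\label{eq:lin}
(\dot X^\circ,\ \Pi_U\dot B)\qquad\text{and}\qquad(\dot Y^\circ,\ -\Pi_U\dot C^\T).
\end{equation}
These are jointly surjective. For $Q$ near $Q_0$, there is therefore a nearby point $(X_*,Y_*,B_*,C_*)$ with $Qu=Qv=0$. Put $C_t=C_*+tI$. The first map in \eqref{eq:lin} is onto and does not involve $\dot C$. So the implicit-function theorem gives a smooth curve $(X_t,B_t)$ through $(X_*,B_*)$ with $u_t=u(X_t,B_t,C_t)\in V$, whose initial velocity tends to zero as $Q\to Q_0$.

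Let $\Phi_tY=Qv(Y,B_t,C_t)$, so that $\Phi_0Y_*=0$. For traceless $Y$ and real $\alpha$, consider the linear maps $(Y,\alpha)\mapsto\Phi_tY+\alpha t^{-1}\Phi_tY_*$. They converge as $t\to0$. By \eqref{eq:lin}, the limit is close to the injective map $(Y,\alpha)\mapsto(Y,-\alpha I)$ when $Q$ is close to $Q_0$. Since $Y_*$ has nonzero trace, $\Phi_t$ is injective for small $t\neq0$. This means that $\mathcal N(u_t)\cap V=\{0\}$. The choice $v_t=v(Y_*,B_t,C_t)$ completes the proof. \hfill$\square$

\section{Conclusions}

For $p\in(1,2)$, the worst-case stability of $\ell_p$ regularization is governed by the sampling ratio. Gaussian measurements give a dimension-free Lipschitz constant below one half and an exponential one above it, and tuning $\lambda$ does not change the global constant. For $p>2$, the constant is exponential at every ratio. The same threshold appears for finite differences, and it is sharp for generic global Lipschitz continuity among differentiable definable norms. The growth rates are proved for Gaussian operators. For a structured operator of full spark, Theorem~\ref{th:det} bounds the constant from both sides in terms of its submatrices.

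\appendices
\section{Mathematical Preliminaries}

\emph{Jacobi's formula~\cite{BT}.} Let $B\in\R^{n\times k}$ have rank $k$, and let $D$ be positive and diagonal. Then,
\begin{equation}\label{eq:jacobi}
(B^\T DB)^{-1}B^\T Dz=\sum_Z\pi_Z\,B_Z^{-1}z_Z,\qquad\pi_Z=\frac{(\det B_Z)^2\prod_{i\in Z}D_i}{\det(B^\T DB)}.
\end{equation}
The sum runs over the nonsingular $k\times k$ row submatrices, and $\sum_Z\pi_Z=1$.

\emph{Gaussian matrices.} Under (A1), for $|T|\geq2$ and $j=\bigl||T|-M\bigr|+1$, \cite[Proposition~A.3]{HMT} gives
\begin{equation}\label{eq:hmt}
\mathbb P(\|A_T^+\|\geq t)\leq\bigl(\mathrm eN/(jt)\bigr)^j .
\end{equation}
We also use that the singular values of a standard Gaussian $m\times k$ matrix with $m\geq k$ lie in $[\sqrt m-\sqrt k-t,\sqrt m+\sqrt k+t]$ with probability at least $1-2\mathrm e^{-t^2/2}$.

\emph{Kashin's theorem~\cite{Kashin}.} Let $U\subseteq\R^m$ be a uniformly random subspace of dimension at least $\gamma m$. With high probability, $\|w\|\leq C(\gamma)\|w\|_1/\sqrt m$ on $U^\perp$. By duality,
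\begin{equation}\label{eq:kashin}
\min_{u\in U}\|x-u\|_\infty\leq C(\gamma)\|x\|/\sqrt m\qquad\text{for all }x\in\R^m.
\end{equation}

\emph{Stratification.} For a definable, locally Lipschitz function and any finite $r$, there is a finite partition into definable $C^r$ manifolds on which the function is $C^r$ and every Clarke subgradient projects onto the gradient of the restriction~\cite{BDLS}. This property survives refinement. It can therefore be imposed on all components of a map, together with constant rank of a given definable map~\cite{vdDM}.

\emph{Clarke's inverse-function theorem~\cite{Clarke}.} A Lipschitz map of $\R^N$ has a Lipschitz local inverse at any point where all elements of its Clarke Jacobian are invertible.

\emph{Schatten norms.} For $\phi\in C^2(\R)$, the function $Z\mapsto\operatorname{tr}\phi(Z)$ is $C^2$ on symmetric matrices. In an eigenbasis of $Z$, its Hessian multiplies entries by the divided differences of $\phi'$~\cite{LS}. For $\phi=|\cdot|^q$ with $q>2$, these are positive unless both eigenvalues vanish. Applied to $Z=\bigl(\begin{smallmatrix}0&u\\u^\T&0\end{smallmatrix}\bigr)$, this gives the kernel $\mathcal N(u)$ used above.

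\begin{thebibliography}{99}
\bibitem{Antun} V. Antun, F. Renna, C. Poon, B. Adcock, and A. C. Hansen, ``On instabilities of deep learning in image reconstruction and the potential costs of AI,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 117, 2020.
\bibitem{source} P. del Aguila Pla, S. Neumayer, and M. Unser, ``Stability of image-reconstruction algorithms,'' arXiv:2206.07128, 2022.
\bibitem{HK} R. Holmes and B. Kripke, ``Smoothness of approximation,'' \emph{Michigan Math. J.}, vol. 15, 1968.
\bibitem{BFLX} H. Berens, M. Finzel, W. Li, and Y. Xu, ``Hoffman's error bounds and uniform Lipschitz continuity of best $l_p$-approximations,'' \emph{J. Math. Anal. Appl.}, vol. 213, 1997.
\bibitem{Stewart} G. W. Stewart, ``On scaled projections and pseudoinverses,'' \emph{Linear Algebra Appl.}, vol. 112, 1989.
\bibitem{BT} A. Ben-Tal and M. Teboulle, ``A geometric property of the least squares solution of linear equations,'' \emph{Linear Algebra Appl.}, vol. 139, 1990.
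\bibitem{BBH} A. Berk, S. Brugiapaglia, and T. Hoheisel, ``LASSO reloaded: A variational analysis perspective with applications to compressed sensing,'' arXiv:2205.06872, 2022.
\bibitem{CHNS} Y. Cui, T. Hoheisel, T. T. A. Nghia, and D. Sun, ``Lipschitz stability of least-squares problems regularized by functions with $\mathcal C^2$-cone reducible conjugates,'' arXiv:2409.13118, 2024.
\bibitem{SHN} L. Smulansky, T. Hoheisel, and T. T. A. Nghia, ``Stability results for regularized least-squares problems via generalized Hessian expressions and monotone generalized equations,'' arXiv:2606.00526, 2026.
\bibitem{NA} S. Neumayer and F. Altekr\"uger, ``Stability of data-dependent ridge-regularization for inverse problems,'' arXiv:2406.12289, 2024.
\bibitem{WMZ} H. Weng, A. Maleki, and L. Zheng, ``Overcoming the limitations of phase transition by higher order analysis of regularization techniques,'' \emph{Ann. Statist.}, vol. 46, 2018.
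\bibitem{BCE} R. Balan, P. Casazza, and D. Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 20, 2006.
\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson, ``Saving phase: Injectivity and stability for phase retrieval,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 37, 2014.
\bibitem{BW} R. Balan and Y. Wang, ``Invertibility and robustness of phaseless reconstruction,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 38, 2015.
\bibitem{Shmalo} Y. Shmalo, ``Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem,'' arXiv:2607.06249, 2026.
\bibitem{Hagg} C. E. H\"aggblom, ``Gaussian critical-threshold instability in real phase retrieval,'' arXiv:2609.28198, 2026.
\bibitem{WHY} S. Wen, C. E. H\"aggblom, and X. Yang, ``Universality of smallest singular values of random row submatrices and phase retrieval problems,'' arXiv:2611.06736, 2026.
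\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, ``Generic minimizing behavior in semialgebraic optimization,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{vdDM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, 1996.
\bibitem{LV} Y. Lyubarskii and R. Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{HMT} N. Halko, P. G. Martinsson, and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol. 53, 2011.
\bibitem{Kashin} B. S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 41, 1977.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol. 18, 2007.
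\bibitem{Clarke} F. H. Clarke, ``On the inverse function theorem,'' \emph{Pacific J. Math.}, vol. 64, 1976.
\bibitem{LS} A. S. Lewis and H. S. Sendov, ``Twice differentiable spectral functions,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 23, 2001.
\end{thebibliography}

\end{document}
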